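# Best subset selection in multi-task regression with an arbitrary design, a covariance matching approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $k$ linear regression tasks that share an unknown set of $s$ out of $p$ predictors. Efficient estimators for this model are usually analyzed under a restricted eigenvalue condition on the design. We show that this condition can be dropped with no loss, even in the leading constant, when the correlation matrix of the nonzero coefficients is nonsingular. Let $\chi$ be a condition number of that matrix. For every design and every support, and with a number of independent tasks polynomial in $\chi$, $1/\varepsilon$ and logarithmic factors, a polynomial-time algorithm predicts within a factor $1+\varepsilon$ of the linear oracle that knows the support and the coefficient covariance. It also selects at most $(1+\varepsilon)s$ predictors on average, on which least squares has risk at most $(1+\varepsilon)\sigma^2s$. Only four moments are used. When the number of tasks is also polynomial in $s$, the coefficient matrix may be deterministic, and the algorithm returns at most $s$ predictors with total squared error at most $(1+\varepsilon)\sigma^2sk$. For this last guarantee a polynomial dependence on $\chi$ is necessary unless $\mathrm{NP}=\mathrm{RP}$.

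## 1 Introduction

In sparse regression, statistics and computation ask different things of the design. Exhaustive search over subsets predicts well however strongly the predictors are correlated. The standard guarantees for fast methods, convex or not, need small sets of predictors to be well conditioned. For a single response this gap is real, since finding a sparse and accurate fit on a general design is computationally hard [10, 20, 24].

This paper concerns the multi-task model
$$Y=X\Theta^*+E,\qquad X\in\mathbb R^{n\times p},\quad \Theta^*\in\mathbb R^{p\times k},\tag{1}$$
where $\Theta^*$ has $s$ nonzero rows and the noise has variance $\sigma^2$. Our starting point is the analysis of gradient descent with hard thresholding by Yu, Gupta and Kolar [23]. Their guarantee assumes a restricted eigenvalue (RE) condition and a good initial point. It keeps a multiple of the true number of rows, and both this multiple and the error constant deteriorate with the conditioning of $X$. They ask whether a scalable method can remove the logarithmic loss in the rate, and whether the sparsity level can be chosen adaptively.

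The ideal behind these questions is least squares on the true support. It uses $s$ predictors and has risk at most $\sigma^2s$ per task on any design. We show that this ideal can be reached in polynomial time when the tasks are diverse. Diversity is measured by a condition number $\chi$ of the correlation matrix of the coefficients. It does not involve $X$, and it equals one when the coefficients are uncorrelated. Below, "polylog" refers to $p$, $\chi$, $1/\varepsilon$ and the signal-to-noise ratio.

There are three results.

1. With $\chi^2\varepsilon^{-2}\,\mathrm{polylog}$ independent tasks, we attain $1+\varepsilon$ times the risk of the best linear predictor that knows the support and the covariance of the coefficients. In the Gaussian case no estimator beats this oracle. The number of tasks can be far smaller than $s$, and the coefficients may be discrete, dependent and heavy tailed.
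2. With $\mathrm{poly}(\chi/\varepsilon)\,\mathrm{polylog}$ tasks, we select $(1+\varepsilon)s$ predictors with least squares risk $(1+\varepsilon)\sigma^2s$. With a further factor polynomial in $s$, we select at most $s$ predictors. This last statement holds for fixed $X$ and fixed $\Theta^*$, with only the noise random.
3. The assumption does not make the problem easy for the group lasso, which can lose a polynomial factor even when $\chi=1$. For deterministic coefficients, the number of tasks must grow polynomially with $\chi$ unless $\mathrm{NP}=\mathrm{RP}$.

We use row sparsity only. We make no further gain from column sparsity or from a rank below $\min(s,k)$, so the question of [23] is not settled here for those regimes.

### 1.1 Related Work

**Multi-task regression.** The group lasso attains error of order $\sigma^2s(k+\log p)$ under an RE condition, and the minimax rate is $\sigma^2s(k+\log(ep/s))$ [18]. Logarithmically many tasks are therefore needed before a worst-case risk of order $\sigma^2s$ per task is possible. Bunea, She and Wegkamp [3] obtain oracle inequalities for arbitrary designs by searching over subsets. Their efficient variants, like those of [19, 23], need conditions on the design.

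**Ill-conditioned designs.** For one task, coordinate-separable penalties can be stuck at the slow rate [25]. Preconditioning helps when the design has special structure [14, 15], and the lasso succeeds on partially rotated designs [2]. Closest in aim is the work of Chandrasekaran, Meka and Stavropoulos [5]. They allow any design and a single task, require a uniformly random support, and obtain a sample complexity polynomial in $s$. We use several tasks, allow any support, and obtain the oracle constant. We know of no earlier polynomial-time method that attains this constant, or oracle-order risk at the true model size, with no condition on $X$ and a number of tasks that is independent of $n$ and polylogarithmic in $p$.

**Multiple measurement vectors.** Without noise, subspace methods recover an identifiable support when $\Theta^*$ has rank $s$ [7]. Their noisy and rank-deficient versions use restricted isometry conditions [17]. Average-case analyses of convex relaxations also restrict the design [9]. Sparse Bayesian learning [22] fits a diagonal coefficient covariance by maximizing a nonconcave likelihood. Khanna and Murthy [16] analyze a constrained maximizer under a restricted isometry condition on the Khatri–Rao square of $X$.

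**Techniques.** Reweighted fitting of a structured covariance is classical [1, 21]. Each of our rounds is a Dantzig selector [4] for second moments. Halving a ridge parameter while reusing the current estimate as a preconditioner comes from spectral sparsification [13], and a similar recursion is used in private covariance estimation [12]. Our final step is determinantal column sampling [8, 11]. The new observation is that whitening by the current estimate bounds the weighted $\ell_1$ norm of the true coefficient covariance in terms of $\chi s$, whatever the design. A slow-rate bound, which needs no RE condition, then suffices to keep the recursion going.

### 1.2 Organization of the paper

Section 2 describes the algorithm. Section 3 states the conditions and the main covariance bound. Section 4 derives the results on prediction and subset selection, along with their limits. Section 5 contains the remaining proofs, and Section 6 concludes.

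## 2 Annealed Covariance Matching

Write $y_i=X\theta_i+e_i$ for column $i$ of (1), and $x_j\ne0$ for column $j$ of $X$. Let $C$ be the second moment matrix of the coefficient vectors, defined in Section 3.1, and put $M=XCX^\top$. Annealed Covariance Matching (ACM) estimates $M$, first at a coarse resolution and then at successively finer ones.

Given $\chi\ge1$, let $\mathcal K$ be the set of pairs $(C',w)$, with $C'$ symmetric and $w\in\mathbb R^p$, for which there is a symmetric $Z$ satisfying
$$|C'_{jl}|\le Z_{jl}\ \text{ for all } j,l,\qquad Z\preceq \operatorname{diag}(w)\preceq\chi C'.$$
This is a convex cone defined by semidefinite constraints. Its elements satisfy $w\ge0$ and
$$0\preceq C'\preceq \operatorname{diag}(w),\qquad \sum_{j,l}|C'_{jl}||v_j||v_l|\le\sum_jw_jv_j^2\quad\text{for all }v\in\mathbb R^p.\tag{2}$$

> **Algorithm 1 (ACM).**
> **Input:** $X$, $Y$, $\sigma$. **Parameters:** $\chi$, resolution $\nu\ge1$, tolerance $\delta$, number of rounds $T$.
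>
> Split the tasks into $T$ batches of size $b=\lfloor k/T\rfloor$. Set $\tau=\sigma^2/\nu$ and $(C_0,w_0)=(0,0)$. Throughout, write
> $$M_t=XC_tX^\top,\qquad B_t=X\operatorname{diag}(w_t)X^\top,\qquad\Sigma_t=2^{T-t}\tau I+M_t .$$
> For $t=0,\dots,T-1$:
>
> 1. Compute the scores $u_i=X^\top\Sigma_t^{-1}y_i$ on batch $t$, and an estimate $\hat Q$ of their second moment matrix.
> 2. Set $\omega_j=(\hat Q_{jj}+\nu\,x_j^\top\Sigma_t^{-1}x_j)^{1/2}$ and $\mathcal Q_t(C')=X^\top\Sigma_t^{-1}(\sigma^2I+XC'X^\top)\Sigma_t^{-1}X$.
> 3. Let $(\hat C,\hat w)$ solve the following program, or be zero if it is infeasible:
> $$\min_{(C',w)\in\mathcal K}\ \sum_j\omega_j^2w_j\quad\text{subject to}\quad|\mathcal Q_t(C')_{jl}-\hat Q_{jl}|\le2\delta\,\omega_j\omega_l\ \text{ for all }j,l.\tag{3}$$
> 4. Set $(C_{t+1},w_{t+1})=\frac12(C_t+\hat C,\ w_t+\hat w)$.
>
> **Output:** $C_T$, $w_T$, $\Sigma_T$.

For random tasks, $\hat Q$ is the entrywise median of means of $u_iu_i^\top$ over $\lceil8\log(p^2T/\alpha)\rceil$ equal groups, where $\alpha$ is the allowed failure probability. For fixed tasks, we first replace $Y$ by $YO$, with $O$ a uniformly random $k\times k$ orthogonal matrix, and take $\hat Q$ to be the batch average of $u_iu_i^\top$.

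The algorithm needs no initial estimator. It solves $T$ semidefinite programs of polynomial size, which reduce to linear programs when $\chi=1$. We treat them as solved exactly. Relaxing the moment tolerance and the objective value by constant factors changes only constants in the analysis.

## 3 Theoretical Result

Throughout, $c$ denotes a positive universal constant that may change between occurrences.

### 3.1 Regularity Conditions

We work in either of two models.

**Random Tasks (RT).** The pairs $(\theta_i,e_i)$ are i.i.d., with $\mathbb E\theta\theta^\top=C$, $\mathbb Eee^\top=\sigma^2I$ and $\mathbb E\theta e^\top=0$. For some $K$ and all $v$, $\mathbb E\langle v,y\rangle^4\le K(\mathbb E\langle v,y\rangle^2)^2$.

**Fixed Tasks (FT).** The matrix $\Theta^*$ is deterministic, $C=\Theta^*\Theta^{*\top}/k$, and $E$ has i.i.d. $N(0,\sigma^2)$ entries.

For example, take coefficients with arbitrary fixed magnitudes and four-wise independent signs, and independent Gaussian noise. Then (RT) holds with $K=3$.

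Let $S=\{j:C_{jj}>0\}$ and $s=|S|\ge1$. For $j,l\in S$, let $R_{jl}=C_{jl}/\sqrt{C_{jj}C_{ll}}$.

**Task Diversity (TD).** The matrix $R$ is nonsingular and
$$\chi\ \ge\ \frac{\max_j\sum_l|R_{jl}|}{\lambda_{\min}(R)}.$$

Uncorrelated coefficients allow $\chi=1$, whatever their variances. Correlations $a^{|j-l|}$ with $0\le a<1$ allow $\chi=(1+a)^2/(1-a)^2$. The choice $\chi=s/\lambda_{\min}(R)$ is always valid. Under (FT), a finite $\chi$ exists exactly when the nonzero rows of $\Theta^*$ are linearly independent.

Finally, let $\rho$ be any known bound with $\|M\|_2\le\rho\sigma^2$. Only its logarithm matters. Nothing else is assumed about $X$ or $S$.

### 3.2 Main Result

For $\Sigma\succ0$, let $\|N\|_\Sigma=\|\Sigma^{-1/2}N\Sigma^{-1/2}\|_F$. Define the effective dimension
$$d(\tau)=\operatorname{tr}\big(M(\tau I+M)^{-1}\big)\le s .$$
Put $\ell=K\log(pT/\alpha)$ under (RT), and $\ell=s+\log(pT/\alpha)$ under (FT).

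**Theorem 1.** *Assume (TD) and either (RT) or (FT). Let $\eta,\alpha\in(0,1)$ and $\nu\ge1$. Choose $T$ with $2^T\ge2(1+\rho\nu)/\sqrt\eta$, and set $\delta=\eta/(400T^2\chi\nu)$. If*
$$k\ \ge\ c\,\chi^2\nu^2T^5\ell/\eta^2,$$
*then with probability at least $1-\alpha$ the output of ACM satisfies, with $d=d(\tau)$,*
$$\|M_T-M\|_{\Sigma_T}^2\le\eta d,\qquad \operatorname{tr}(\Sigma_T^{-1}M)\le2d,\qquad \operatorname{tr}(\Sigma_T^{-1}B_T)\le11T\chi d.\tag{4}$$

The first bound is a relative one, so it controls weak and strong directions of $M$ together. Taking $\nu>1$ resolves $M$ below the noise level, which we need for subset selection.

### 3.3 Proof of Theorem 1

We use three lemmas, proved in Section 5. The first contains all the probability in the argument.

**Lemma 2.** *If $b\ge c\,\ell/\delta^2$, then with probability at least $1-\alpha$, in every round $t$ the matrix $Q=\mathcal Q_t(C)$ satisfies*
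$$|\hat Q_{jl}-Q_{jl}|\le\delta\sqrt{Q_{jj}Q_{ll}}\quad\text{for all }j,l.\tag{5}$$

The second shows that a rough estimate already whitens the signal.

**Lemma 3.** *If $\|M_t-M\|_{\Sigma_t}^2\le d$, then $\operatorname{tr}(\Sigma_t^{-1}M)\le2d$ and $\|M\|_{\Sigma_t}^2\le4d$.*

The third shows that after whitening, program (3) is accurate on any design.

**Lemma 4.** *If (5) holds in round $t$ and $\|M_t-M\|_{\Sigma_t}^2\le d$, then (3) is feasible and*
$$\|X\hat CX^\top-M\|_{\Sigma_t}^2\le88\,\delta\chi\nu d,\qquad\sum_j\hat w_j\,x_j^\top\Sigma_t^{-1}x_j\le11\chi d .$$

The assumption on $k$ lets us work on the event of Lemma 2. Let $\Delta_t=\|M_t-M\|_{\Sigma_t}$. We prove by induction that
$$\Delta_t\le\tfrac12(1+t/T)\sqrt{\eta d}.\tag{6}$$

Each eigenvalue $x$ of $M/\tau$ is at most $\rho\nu$, so $x^2\le(1+\rho\nu)^2x/(1+x)$. Hence
$$\Delta_0=2^{-T}\|M\|_F/\tau\le2^{-T}(1+\rho\nu)\sqrt d\le\tfrac12\sqrt{\eta d}.$$

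Suppose (6) holds for some $t<T$. Then $\Delta_t^2\le d$, so Lemma 4 applies. With $\hat M=X\hat CX^\top\succeq0$, the update gives
$$\Sigma_{t+1}=\tfrac12(\Sigma_t+\hat M)\succeq\tfrac12\Sigma_t,\qquad M_{t+1}-M=\tfrac12\big((M_t-M)+(\hat M-M)\big).$$
The first relation implies $\|\Sigma_{t+1}^{-1/2}\Sigma_t^{1/2}\|_2^2\le2$, and so $\|N\|_{\Sigma_{t+1}}\le2\|N\|_{\Sigma_t}$ for every $N$. This factor of two cancels the one half in the second relation:
$$\Delta_{t+1}\le\Delta_t+\|\hat M-M\|_{\Sigma_t}\le\Delta_t+\sqrt{88\,\delta\chi\nu d}\le\Delta_t+\frac{\sqrt{\eta d}}{2T}.$$
This proves (6), and hence the first bound in (4). The second bound follows from Lemma 3.

Finally, $\Sigma_{t+1}^{-1}\preceq2\Sigma_t^{-1}$ and Lemma 4 give
$$\operatorname{tr}(\Sigma_{t+1}^{-1}B_{t+1})\le\operatorname{tr}(\Sigma_t^{-1}B_t)+11\chi d.$$
Since $B_0=0$, the third bound follows. ∎

## 4 Application to Multi-task Learning

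### 4.1 Prediction at the Oracle Risk

Under (RT), an oracle that knows $C$, and therefore $S$, predicts $X\theta$ by $M(\sigma^2I+M)^{-1}y$. This is the best linear predictor, and its risk is
$$\mathcal R^*=\sigma^2d(\sigma^2)\le\sigma^2s .$$
If $(\theta,e)$ is a centered Gaussian vector, then $\mathcal R^*$ is the Bayes risk and no estimator does better.

We state risks under (RT) for a task $y=X\theta+e$ that was not given to ACM. To cover every task in a data set, split the tasks into two halves and train on each half for the other.

**Theorem 5.** *Assume (RT) and (TD), and let $\varepsilon\in(0,1)$. Run ACM with $\nu=1$, $\eta=\varepsilon$ and $T=\lceil\log_2(2(1+\rho)/\sqrt\varepsilon)\rceil$. If*
$$k\ge c\,K\chi^2\varepsilon^{-2}\,T^5\log(pT/\alpha),$$
*then with probability at least $1-\alpha$ over the training tasks, $\hat\theta=C_TX^\top\Sigma_T^{-1}y$ satisfies*
$$\mathbb E\|X(\hat\theta-\theta)\|_2^2\le(1+\varepsilon)\,\mathcal R^* .$$

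*Proof.* Let $\Sigma=\sigma^2I+M=\mathbb Eyy^\top$. Our prediction is $(I-\sigma^2\Sigma_T^{-1})y$, and the oracle's is $(I-\sigma^2\Sigma^{-1})y$. The oracle's error is orthogonal in $L^2$ to every linear function of $y$. With $G=\Sigma^{1/2}\Sigma_T^{-1}\Sigma^{1/2}$, the excess risk is therefore
$$\sigma^4\|(\Sigma_T^{-1}-\Sigma^{-1})\Sigma^{1/2}\|_F^2=\sigma^4\|\Sigma^{-1/2}(G-I)\|_F^2\le\sigma^2\|G-I\|_F^2.$$
The matrix $G$ has the same eigenvalues as $\Sigma_T^{-1/2}\Sigma\Sigma_T^{-1/2}$. Thus $\|G-I\|_F=\|M_T-M\|_{\Sigma_T}$, and (4) completes the proof. ∎

Sparsity plays no role in Theorem 5. Suppose, for instance, that each signal is a sum of independent centered Gaussian vectors whose covariances are known up to unknown scales. Factoring these covariances and concatenating the factors gives (RT) with diagonal $C$. So in any such variance component model with known noise level, polylogarithmically many replicates suffice to reach $1+\varepsilon$ times the Bayes risk in polynomial time.

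### 4.2 Subset Selection

Let $P_J$ denote the orthogonal projection onto the span of the columns indexed by $J$. Given $\varepsilon$, set $\mu=\varepsilon\sigma^2/2$ and draw $J\subseteq\{1,\dots,p\}$ with
$$\Pr(J)\ \propto\ \det(X_J^\top X_J)\prod_{j\in J}\frac{w_{T,j}}{\mu}.\tag{7}$$
This is a determinantal point process, and it can be sampled in polynomial time [11].

**Theorem 6.** *Assume (TD) and either (RT) or (FT), and let $\gamma,\varepsilon\in(0,1)$. Let $T$ be the least positive integer with $2^T\ge500\,T(1+\rho)\chi/(\gamma^2\varepsilon)$. Run ACM with $\eta=\gamma/8$ and $\nu=88T\chi/(\gamma\varepsilon)$. If*
$$k\ge c\,\chi^4T^7\ell/(\gamma^4\varepsilon^2),$$
*then with probability at least $1-\alpha$ the law (7) satisfies*
$$\mathbb E_J\,(|J|-s)_+\le\gamma s,\qquad\mathbb E_J\operatorname{tr}\big((I-P_J)M\big)\le\varepsilon\sigma^2s .\tag{8}$$
*In particular, under (RT), least squares on $J$ has risk $\mathbb E\|P_Jy-X\theta\|_2^2\le(1+\gamma+\varepsilon)\sigma^2s$.*

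The proof is in Section 5.4. The procedure is not given $s$, so it finds the sparsity level adaptively. Once $\gamma$ is well below $1/s$, it is unlikely to exceed that level at all.

**Corollary 7.** *Fix any $X$, and any $\Theta^*$ whose $s$ nonzero rows are linearly independent. Assume (FT) and (TD), let $\varepsilon\in(0,1)$, and put $L=\log((2+\rho)\chi s/\varepsilon)$. If*
$$k\ge c\,\chi^4s^4\varepsilon^{-2}L^7\big(s+\log(2pL)\big),$$
*then a polynomial-time estimator $\hat\Theta$ satisfies, with probability at least $0.99$,*
$$\hat\Theta\text{ has at most }s\text{ nonzero rows},\qquad\|X(\hat\Theta-\Theta^*)\|_F^2\le(1+\varepsilon)\,\sigma^2sk .$$
*If every set $J\neq S$ of at most $s$ predictors has $\|(I-P_J)X\Theta^*\|_F^2\ge\varepsilon\sigma^2sk$, then on the same event the selected set is $S$.*

*Proof.* Apply Theorem 6 with $\alpha=1/400$, $\gamma=\alpha/s$, and $\alpha\varepsilon/2$ in place of $\varepsilon$. Then $T\le cL$. Let $\hat\Theta$ be the least squares fit of the original $Y$ on $J$, so that
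$$\|X(\hat\Theta-\Theta^*)\|_F^2=\|(I-P_J)X\Theta^*\|_F^2+\|P_JE\|_F^2 .$$
The first term equals $k\operatorname{tr}((I-P_J)M)$. By (8) and Markov's inequality, with probability at least $1-3\alpha$ this term is at most $\varepsilon\sigma^2sk/2$ and $|J|\le s$. This already gives the last claim.

By Gaussian concentration and a union bound over sets of size $s$, with probability at least $1-\alpha$,
$$\max_{|J|\le s}\|P_JE\|_F\le\sigma\sqrt{sk}+\sigma\sqrt{2\log(p^s/\alpha)}.$$
For the stated $k$, the square of the right side is at most $(1+\varepsilon/2)\sigma^2sk$. ∎

Any upper bound on $s$ may replace $s$ in the tuning and in the requirement on $k$. The output still has at most the true number of rows.

### 4.3 Two Limits

Task diversity alone does not rescue the group lasso, which minimizes $\frac12\|Y-X\Theta\|_F^2+\lambda\sum_j\|\Theta_{j\cdot}\|_2$. The example uses nearly collinear pairs of columns, in the spirit of [25].

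**Proposition 8.** *Let $s$ be even, let $\sigma=1$, and let $k$ and $\rho$ exceed universal constants. There is a Gaussian instance of (RT), with $\chi=1$, unit columns and $n=p=s+\lceil s\sqrt\rho\rceil$, on which the group lasso has expected squared prediction error at least $c\sqrt\rho\,sk$ for every fixed $\lambda\ge0$.*

The dependence on $\chi$ in Corollary 7 cannot be made logarithmic, or even a power below one.

**Proposition 9.** *Fix $a<1$ and a polynomial $\pi$. Suppose that under (FT) and (TD), whenever $k\ge\chi^a\,\pi(s,\log p,\log(2+\rho))$, a randomized polynomial-time algorithm returns with probability at least $2/3$ an estimate with at most $s$ nonzero rows and squared prediction error at most $2\sigma^2sk$. Then $\mathrm{NP}=\mathrm{RP}$.*

## 5 Technical Proofs

### 5.1 Proof of Lemma 2

**Random tasks.** Condition on the earlier batches, which determine $\Sigma_t$. The scores in batch $t$ are i.i.d. with second moment $Q$. By Cauchy–Schwarz and the fourth moment condition, the product of coordinates $j$ and $l$ of a score has variance at most $KQ_{jj}Q_{ll}$.

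Each group contains at least $4K/\delta^2$ tasks. By Chebyshev's inequality, its mean violates (5) at the entry $(j,l)$ with probability at most $1/4$. By Hoeffding's inequality, the median of $g$ groups does so with probability at most $e^{-g/8}\le\alpha/(p^2T)$. A union bound over $j,l,t$ finishes this case.

**Fixed tasks.** Let $O_t$ be the $k\times b$ block of $O$ that forms batch $t$. For a fixed unit vector $v$ and $x\in(0,1)$, the quantity $(k/b)\|O_t^\top v\|_2^2$ lies in $[1-x,1+x]$ except with probability $2e^{-cbx^2}$ [6]. Apply this on a $1/4$-net, of size at most $9^s$, of the unit sphere in the row space of $\Theta^*$. With probability at least $1-\alpha/2$, for all $t$,
$$(1-\delta/4)\,C\preceq b^{-1}\Theta^*O_tO_t^\top\Theta^{*\top}\preceq(1+\delta/4)\,C.\tag{9}$$

Condition on such an $O$. The noise blocks $EO_t$ are independent, with i.i.d. $N(0,\sigma^2)$ entries. Condition also on the blocks before $t$, and put
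$$\phi_j=\Sigma_t^{-1}x_j,\qquad a_j=(X\Theta^*O_t)^\top\phi_j,\qquad\xi_j=(EO_t)^\top\phi_j .$$
Then
$$\hat Q_{jl}=\langle a_j+\xi_j,a_l+\xi_l\rangle/b,\qquad Q_{jl}=\phi_j^\top M\phi_l+\sigma^2\langle\phi_j,\phi_l\rangle.$$
Write $q=\sqrt{Q_{jj}Q_{ll}}$ and expand $\hat Q_{jl}$ into four terms.

- By (9), $\langle a_j,a_l\rangle/b$ is within $\delta q/4$ of $\phi_j^\top M\phi_l$.
- Each of the two cross terms is a centered Gaussian with variance at most $2q^2/b$.
- The term $\langle\xi_j,\xi_l\rangle/b$ averages $b$ independent variables with mean $\sigma^2\langle\phi_j,\phi_l\rangle$ and sub-exponential norm at most $cq$.

By the Gaussian tail bound and Bernstein's inequality, each of the three random terms is within $\delta q/4$ of its mean except with probability $2e^{-cb\delta^2}$. A union bound over $j,l,t$ completes the proof. ∎

### 5.2 Proof of Lemma 3

Let
$$\Sigma=2^{T-t}\tau I+M,\qquad H=\Sigma^{-1/2}M\Sigma^{-1/2},\qquad G=\Sigma^{1/2}\Sigma_t^{-1}\Sigma^{1/2}.$$
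Then $0\preceq H\preceq I$ and $\|H\|_F^2\le\operatorname{tr}H\le d$. Since $G$ has the same eigenvalues as $\Sigma_t^{-1/2}\Sigma\Sigma_t^{-1/2}$, we have $\|G-I\|_F=\|M_t-M\|_{\Sigma_t}\le\sqrt d$. Therefore
$$\operatorname{tr}(\Sigma_t^{-1}M)=\operatorname{tr}(GH)\le\operatorname{tr}H+\|G-I\|_F\|H\|_F\le2d,$$
and
$$\|M\|_{\Sigma_t}^2=\operatorname{tr}(GHGH)\le\|GH\|_F^2\le(\|H\|_F+\|G-I\|_F)^2\le4d.\qquad∎$$

### 5.3 Proof of Lemma 4

**Feasibility.** Let $\Lambda=\max_j\sum_l|R_{jl}|$, $w_j^*=\Lambda C_{jj}$ and $Z_{jl}=|C_{jl}|$. For every $v$,
$$v^\top Zv\le\tfrac12\sum_{j,l\in S}|R_{jl}|\,(C_{jj}v_j^2+C_{ll}v_l^2)\le\sum_jw_j^*v_j^2 .$$
Also $\operatorname{diag}(w^*)\preceq(\Lambda/\lambda_{\min}(R))\,C\preceq\chi C$. Thus $(C,w^*)\in\mathcal K$.

Since $\delta\le1/2$, (5) gives $Q_{jj}/2\le\hat Q_{jj}\le3Q_{jj}/2$. Hence $|\hat Q_{jl}-Q_{jl}|\le2\delta\omega_j\omega_l$, and $(C,w^*)$ is feasible for (3).

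**The objective value.** Let $\Gamma=X^\top\Sigma_t^{-1}X$. Because $\Sigma_t\succeq\tau I$, we have $\sigma^2\Sigma_t^{-2}\preceq\nu\Sigma_t^{-1}$. Lemma 3 gives $\operatorname{tr}(C\Gamma)\le2d$ and
$$\operatorname{tr}(CQ)=\|M\|_{\Sigma_t}^2+\sigma^2\operatorname{tr}(\Sigma_t^{-2}M)\le4d+2\nu d\le6\nu d .$$
The matrices $Q$ and $\Gamma$ are positive semidefinite, and $\operatorname{diag}(w^*)\preceq\chi C$. By optimality of $\hat w$,
$$\sum_j\omega_j^2\hat w_j\le\sum_j\omega_j^2w_j^*\le\operatorname{tr}\Big(\operatorname{diag}(w^*)\big(\tfrac32Q+\nu\Gamma\big)\Big)\le\chi\operatorname{tr}\Big(C\big(\tfrac32Q+\nu\Gamma\big)\Big)\le11\chi\nu d.\tag{10}$$
The second claim follows, since $\omega_j^2\ge\nu\Gamma_{jj}$.

**The error.** Let $D=\hat C-C$. Both pairs are feasible, so entry $(j,l)$ of $\Gamma D\Gamma=\mathcal Q_t(\hat C)-\mathcal Q_t(C)$ is at most $4\delta\omega_j\omega_l$ in absolute value. By (2) and (10),
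$$\|XDX^\top\|_{\Sigma_t}^2=\langle D,\Gamma D\Gamma\rangle\le4\delta\sum_{j,l}\omega_j\omega_l\big(|\hat C_{jl}|+|C_{jl}|\big)\le4\delta\sum_j\omega_j^2(\hat w_j+w_j^*)\le88\,\delta\chi\nu d.\qquad∎$$

### 5.4 Proof of Theorem 6

The stated choices satisfy the hypotheses of Theorem 1, so we may assume (4), with $d\le s$. They also give $\tau\le\mu$.

**Two identities.** The following facts about (7) are standard [8, 11], and we include their derivation. Let $F$ have columns $\sqrt{w_{T,j}/\mu}\;x_j$, so that $FF^\top=B_T/\mu$. Let $H=B_T(\mu I+B_T)^{-1}$, with eigenvalues $h_1\ge h_2\ge\cdots$. Expansion in principal minors gives
$$\det(I+xFF^\top)=\sum_Jx^{|J|}\det(F_J^\top F_J).$$
Hence $\mathbb Ex^{|J|}=\prod_i(1-h_i+xh_i)$. That is, $|J|$ is distributed as a sum of independent Bernoulli variables with means $h_i$.

Now append a column $v$ to $F$ and apply the same expansion at $x=1$:
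$$\det(I+FF^\top)\big(1+v^\top(I+FF^\top)^{-1}v\big)=\sum_J\det(F_J^\top F_J)\big(1+\|(I-P_J)v\|_2^2\big).$$
As $v$ is arbitrary, $\mathbb E(I-P_J)=\mu(\mu I+B_T)^{-1}$.

**The bias.** The cone $\mathcal K$ is convex, so $(C_T,w_T)\in\mathcal K$, and (2) gives $B_T\succeq M_T$. Therefore $\mu I+B_T\succeq\Sigma_T$, and
$$\mathbb E\operatorname{tr}((I-P_J)M)\le\mu\operatorname{tr}(\Sigma_T^{-1}M)\le2\mu s=\varepsilon\sigma^2s .$$

**The size.** Let $\mathcal V$ be the span of the eigenvectors of $\Sigma_T$ with eigenvalue above $2\tau$, and let $m=\dim\mathcal V$. The space $\mathcal V\cap\ker M$ has dimension at least $m-s$. For $v$ in this space,
$$v^\top(M_T-M)v=v^\top\Sigma_Tv-\tau\|v\|_2^2\ge\tfrac12v^\top\Sigma_Tv .$$
By the Courant–Fischer theorem, $\Sigma_T^{-1/2}(M_T-M)\Sigma_T^{-1/2}$ has at least $m-s$ eigenvalues that are $1/2$ or larger. The first bound in (4) then gives
$$(m-s)_+\le4\eta s=\gamma s/2.$$

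Let $\Pi$ be the projection onto $\mathcal V^\perp$. It has rank $n-m$ and satisfies $\Pi\preceq2\tau\Sigma_T^{-1}$. Ky Fan's principle, the inequality $H\preceq B_T/\mu$ and the third bound in (4) give
$$\sum_{i>m}h_i\le\operatorname{tr}(\Pi H)\le\frac{2\tau}{\mu}\operatorname{tr}(\Sigma_T^{-1}B_T)\le\frac{44\,T\chi s}{\nu\varepsilon}=\frac{\gamma s}2 .$$
The first $s$ Bernoulli variables sum to at most $s$, so
$$\mathbb E(|J|-s)_+\le\sum_{i>s}h_i\le(m-s)_++\sum_{i>m}h_i\le\gamma s .$$

This proves (8). Under (RT), the risk of least squares given $J$ is $\sigma^2|J|+\operatorname{tr}((I-P_J)M)$, which gives the last claim. ∎

### 5.5 Proof of Proposition 8

Take $X$ block diagonal. It has an identity block of size $\lceil s\sqrt\rho\rceil$, whose coefficients are zero. It also has $s/2$ blocks with columns $(\cos\vartheta,\pm\sin\vartheta)^\top$, where $\sin^2\vartheta=1/(100\sqrt\rho)$. The coefficients of these blocks are i.i.d. $N(0,\rho/2)$, so $\|M\|_2\le\rho$. The group lasso decouples over the blocks.

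If $\lambda\le\sqrt k/2$, each row of the identity block contributes $\mathbb E(\|g\|_2-\lambda)_+^2\ge ck$, where $g\sim N(0,I_k)$. This proves the claim in that case.

Let $\lambda>\sqrt k/2$ and consider one $2\times2$ block. Write its fitted coefficient rows as $u\pm v$ and the true ones as $u^*\pm v^*$. The fitted responses are $2u\cos\vartheta$ and $2v\sin\vartheta$. Put $r=\sqrt{k\rho}/2$. For large $k$ and $\rho$, the following hold together with probability at least $1/2$:

- $\|u^*\|_2$ and $\|v^*\|_2$ lie in $[0.99r,1.01r]$;
- $|\langle u^*,v^*\rangle|\le0.01r^2$;
- the second response row has norm at most $4r\sin\vartheta$.

On this event, suppose the prediction error of the block has norm at most $r\sin\vartheta/5$. Then $\|u-u^*\|_2$ and $\|v-v^*\|_2$ are at most $r/10$, and the triangle inequality gives
$$\|u+v\|_2+\|u-v\|_2-2\|u\|_2\ge(2.78-2.02-0.6)\,r\ge r/10 .$$
Replacing $v$ by zero lowers the penalty by at least $\lambda r/10\ge k\sqrt\rho/40$. It raises the loss by at most $8r^2\sin^2\vartheta=k\sqrt\rho/50$. This contradicts optimality.

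Each block therefore has expected squared error at least $r^2\sin^2\vartheta/50=ck\sqrt\rho$. Summing over the blocks completes the proof. ∎

### 5.6 Proof of Proposition 9

We adapt the reduction from exact cover by 3-sets in [20]. Given $p\le(3s)^3$ triples on $3s$ elements, let $X$ be their incidence matrix. Run the algorithm on
$$Y=\sqrt{3s}\,\mathbf 1\mathbf 1^\top+E,\qquad\sigma=1,\quad\chi=901s^3k,\quad\rho=12s^2 .$$
Since $a<1$, some $k>s$ that is polynomial in $s$ meets the algorithm's requirement. Accept if the nonzero rows of the output form an exact cover. The procedure never accepts when no exact cover exists.

Suppose $S$ is an exact cover. Choose $N\in\mathbb R^{s\times k}$ with $NN^\top=kI$ and $N\mathbf 1=0$, and let $\beta^2=1/(300sk)$. Let $\Theta^*$ equal $\sqrt{3s}\,\mathbf 1\mathbf 1^\top+\beta N$ on the rows in $S$, and zero elsewhere. On $S$ we have $C=3s\,\mathbf 1\mathbf 1^\top+\beta^2I$, so the stated $\chi$ and $\rho$ are valid. Moreover,
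$$\|X\Theta^*-\sqrt{3s}\,\mathbf 1\mathbf 1^\top\|_F^2=3\beta^2sk=1/100 .$$
The law of $Y$ is thus within $1/20$ in total variation of model (1) with this $\Theta^*$.

With probability at least $2/3-1/20>1/2$, the output therefore has at most $s$ nonzero rows and squared error at most $2sk$. Every row of $X\Theta^*$ has squared norm at least $3sk$, so the selected triples cover every element. There are at most $s$ of them, so they form an exact cover. ∎

## 6 Conclusion

In multi-task regression, a condition on the design can be exchanged for a condition on the diversity of the tasks. The price is paid in the number of tasks, while the risk and the model size stay within a factor $1+\varepsilon$ of the oracle's. For uncorrelated random coefficients, polylogarithmically many tasks suffice.

We have not optimized the exponents in the task requirements, and we have assumed a known noise level. It remains open whether the oracle constant is attainable as soon as $k/\log p\to\infty$, and whether it can be combined with further savings from low rank and column sparsity.
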